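# The Optimal Cost of Large-Sample Model-Free Feature Screening via Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of an $n\times p$ predictor matrix must be read to screen features by Chatterjee's rank correlation. The BanditCR-SIS method of Ouyang, Li, Yu and Meng (2026) reads order $\sqrt n$ entries per feature. Its guarantee concerns signals of size $n^{-\kappa}$ with $\kappa<1/4$, and it rests on a condition about the run of the algorithm itself. We propose a method based on lagged ranks, LagCR-SIS, and prove its sure screening property under population conditions only. We also prove a lower bound for all adaptive procedures that matches its cost up to an absolute constant. In the setting of BanditCR-SIS, the optimal cost per feature is of order $\sqrt n/\log n$. It falls to $n^{(2+2\kappa)/5}(\log n)^{1/5}$ when all but a few features are marginally independent of the response. For dependence visible at a coarse resolution, the method covers every $\kappa<1$.

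**Keywords:** Sure independence screening; Chatterjee's rank correlation; Adaptive subsampling; Minimax lower bound

## 1 Introduction

When both the number of observations $n$ and the number of features $p$ are large, even one pass through a data set is expensive. Feature screening is meant to be the cheap first step of an analysis, so it matters how little of the data this step can afford to read.

Fan and Lv (2008) introduced sure independence screening, which ranks features by marginal Pearson correlation. Model-free versions use more general measures of dependence, such as distance correlation (Li et al., 2012). The rank correlation of Chatterjee (2021) was applied to screening by Chen (2020), and its many-neighbour version (Lin and Han, 2023) by Chen et al. (2026). All of these methods read the entire matrix.

Bandit algorithms save work by abandoning weak features early; see Bagaria et al. (2018) for an example based on mutual information. The work closest to ours is Ouyang, Li, Yu and Meng (2026), henceforth OLYM. Their BanditCR-SIS uses $O(\sqrt n\log(n)p+n\log n)$ operations. Their Theorem 3 and Corollary 2 assert sure screening for signals of size $n^{-\kappa}$ when $\log p=O(n^\xi)$ and $\xi<1/2-2\kappa$, assuming that no round discards a feature whose statistic exceeds a threshold. A Pearson version (Ouyang, He and Meng, 2025) uses a population gap condition instead, but has the same range and also reads order $\sqrt n$ entries per feature. We know of no earlier lower bound on the cost of screening by Chatterjee's correlation.

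In this paper we determine the optimal cost. We first identify the quantity $\omega_j(N)$ that Chatterjee's statistic estimates from $N$ observations. Suppose that at most $s$ features are active, that each has $\omega_j(N)\ge\Delta$, and that the number of features with $\omega_j(N)>\tau$ does not exceed the model size. Define

$$
m^*(x)=\frac{x+\sqrt{Nx}}{\Delta}+\frac{a+b}{\log(e+b/a)},\qquad a=\Big(\frac{N^4x}{\Delta^2}\Big)^{1/5},\qquad b=N\sqrt{\frac\tau\Delta}.\tag{1}
$$

We show that the optimal cost of screening with error probability $\delta$ is of order $p\,m^*(\log(s/\delta))$.

This improves the main theorem of OLYM in three ways. First, the cost is lower in their own setting, and the ranges of $\kappa$ and $\xi$ are wider. Second, the condition on the run of the algorithm is replaced by a population condition that it implies. We also show that their signal condition needs a correction, and we supply it. Third, no adaptive procedure can improve our cost by more than a constant factor.

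Several ideas come from earlier work.

- The exponent $4/5$ and the reduction to ranks by Ramsey's theorem appear in Diakonikolas et al. (2015), for two-sample testing with an exact null and constant confidence.
- The first term of (1) is a familiar testing rate (Ingster and Suslina, 2003; Diakonikolas et al., 2021).
- Logarithmic savings under an inexact null are known for discrete distributions (Valiant and Valiant, 2011; Canonne et al., 2022).
- Our extrapolation is modelled on estimators of unseen species (Good and Toulmin, 1956; Efron and Thisted, 1976; Orlitsky et al., 2016). Our lower bound uses moment matching, as in Wu and Yang (2016).
- The replacement of $\log p$ by $\log s$ under adaptive sampling, and its necessity, are known in sparse recovery (Malloy and Nowak, 2014; Castro, 2014).

The main new steps are a spectral method for extrapolating Chatterjee's statistic to a larger sample size, and a moment matching construction for the ordering of a sample.

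Section 2 gives background, Section 3 describes the method, Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material below. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Preliminaries

### 2.1 Chatterjee's Rank Correlation

Let $(X,Y)$ be any pair of real random variables. Write $\mu$ for the law of $Y$, and put $F(t)=\mathbb P(Y\le t)$ and $G(t)=\mathbb P(Y\ge t)$. The numerator of the dependence measure of Dette et al. (2013) and Chatterjee (2021) is

$$
\omega=\int\operatorname{var}\{\mathbb P(Y\ge t\mid X)\}\,d\mu(t).
$$

Sort $N$ observations by $X$, breaking ties at random. Let $R_i$ and $R_i'$ count the responses that are at most, respectively at least, the $i$th response in this order. The statistic used by OLYM is

$$
\widehat\omega^{N}=\frac1{N^3}\sum_{i=1}^NR_i'(N-R_i')-\frac1{2N^2}\sum_{i=1}^{N-1}|R_{i+1}-R_i|+\frac{R_N-R_1}{2N^2}.
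$$

Let $U$ be the randomized probability integral transform of $X$. It is uniform on $[0,1]$, and sorting by $U$ is the same as sorting by $X$ with random tie-breaking. Put $g_t(u)=\mathbb P(Y\ge t\mid U=u)-G(t)$ and $\widehat g_t(\theta)=\int_0^1e^{i\theta u}g_t(u)\,du$. We define the *dependence at resolution* $N>0$ by

$$
\omega(N)=\int\Omega_t(N)\,d\mu(t),\qquad \Omega_t(N)=\frac1{2\pi}\int_{\mathbb R}f_N(\theta)|\widehat g_t(\theta)|^2d\theta,\qquad f_N(\theta)=\frac{N^2}{N^2+\theta^2}.
$$

**Lemma 1.** *The following hold for every law of $(X,Y)$.*

*(i) If $0<M\le N$, then $(M/N)^2\omega(N)\le\omega(M)\le\omega(N)\le\omega$. Moreover $\omega(N)\to\omega$ as $N\to\infty$.*

*(ii) For every integer $N\ge1$ and every $x\ge1$, we have $\mathbb P\{|\widehat\omega^N-\omega(N)|>C\sqrt{x/N}\}\le e^{-x}$.*

Thus $\omega(N)$ is the signal that Chatterjee's statistic sees with $N$ observations. No smoothness is assumed.

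### 2.2 Multi-Armed Bandit Problem

The data are $n$ independent copies of $(X_1,\dots,X_p,Y)$, with arbitrary dependence among the features. A subscript $j$ refers to the pair $(X_j,Y)$. Each column of the predictor matrix is an arm, and reading one entry is a pull.

A *procedure* has access to the responses, reads entries one at a time, and returns a set $\widehat{\mathcal M}$ of at most $d$ features. It may be randomized. It may choose each entry using all responses and the exact values of all entries already read. Its *cost* is the number of entries read. Its goal is to retain a set $\mathcal M$ of active features with probability at least $1-\delta$.

Throughout, the parameters satisfy

$$
N\ge1,\quad 0<\Delta\le1,\quad 0\le\tau\le\tfrac34\Delta,\quad 1\le s\le d<p,\quad 0<\delta\le e^{-1},
$$

and we write $L=\log(s/\delta)$.

## 3 Method

### 3.1 A Lagged Rank-Based Score

We estimate $\omega(M)$ from $m$ entries of a column and $3m$ responses. For $i\le m$, put

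$$
Z_i(t)=\mathbb I\{y_i\ge t\}-\mathbb I\{y_{m+i}\ge t\},\qquad \langle Z,Z'\rangle=\frac1m\sum_{k=2m+1}^{3m}Z(y_k)Z'(y_k).
$$

Arrange the $Z_i$ as $Z_{(1)},\dots,Z_{(m)}$ in increasing order of the feature. The score is

$$
T(m,M)=\frac1m\sum_{r\ge1}c_rS_r,\qquad S_r=\sum_{i=1}^{m-r}\langle Z_{(i)},Z_{(i+r)}\rangle,
$$

where empty sums are zero. The weights depend on $q=m/M$. If $q\ge2$, we take

$$
c_r=q^{-1}(1-q^{-1})^{r-1}.\tag{2}
$$

If $q\le1$, we put $D=\lceil5/q\rceil$ and define the weights by the polynomial identity

$$
\sum_{r\ge1}c_rz^r=\frac{2q}{(1+q)^2}\sum_{k=1}^{D}\Big(\frac{1-q}{1+q}\Big)^{k-1}\{1-(1-2z)^k\}.\tag{3}
$$

Other values of $q$ are not needed. The weights (2) average many neighbours to reduce noise, in the spirit of Lin and Han (2023). The weights (3) alternate in sign. They predict what Chatterjee's statistic would show on a sample larger than the one read.

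### 3.2 A Cost-Optimal Screening Method

Fix a sufficiently large absolute constant $A$. For a level $x\ge1$, take $a,b$ from (1). If $A^2a\le N$, set

$$
M=\max\{A^2a,\,2b/\sqrt3\},\qquad J=\log_A(M/a),\qquad m=\lceil M/J\rceil.\tag{4}
$$

Otherwise, set

$$
M=N,\qquad m=\big\lceil2A^5(x+\sqrt{Nx})/\Delta\big\rceil.\tag{5}
$$

Rule (4) saves work twice. It first lowers the resolution as far as the noise and the weakly dependent features allow. It then reaches that resolution by extrapolating from a sample $J$ times smaller. Like OLYM, we discard features by a version of median elimination (Even-Dar et al., 2006).

**Algorithm 1 (LagCR-SIS).**

*Input:* the data and $N,\Delta,\tau,s,d,\delta$.

1. Let $k$ be the least positive integer with $p2^{-k}<2d$. For $1\le l<k$, set $p_l=\lceil p2^{-l}\rceil$ and $x_l=L+3l$. Set $p_k=d$ and $x_k=\log(2p/\delta)$.
2. Start with all $p_0=p$ features.
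3. For $l=1,\dots,k$, obtain $(m_l,M_l)$ from (4) or (5) at level $x_l$. Compute $T_j(m_l,M_l)$ for each surviving feature, and keep the $p_l$ features with the largest scores.

*Output:* the set $\widehat{\mathcal M}$ of survivors.

Rows are reused across rounds.

## 4 Theoretical Analysis

An *instance* consists of a joint law and a set $\mathcal M$ satisfying the two conditions below. The set $\mathcal M$ may be the active set as defined by OLYM, but only its marginal properties are used.

**Condition.**

**(A)** $|\mathcal M|\le s$, and $\omega_j(N)\ge\Delta$ for every $j\in\mathcal M$.

**(B)** At most $d$ features satisfy $\omega_j(N)>\tau$.

For comparison, BanditCR-SIS uses subsample sizes $n_1\le n_2\le\cdots$ with $n_1\asymp\sqrt n$. Its analysis involves a threshold $\zeta_n\asymp n^{-\kappa}$ and the following conditions, numbered as in OLYM.

- (O1) $p>n$ and $\log p=O(n^\xi)$, with $0<\xi<1/2-2\kappa$.
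- (O2) $\omega_j\ge2\zeta_n$ for every $j\in\mathcal M$.
- (O4) In every round $l$, each surviving feature with $\widehat\omega_j^{n_l}\ge\zeta_n$ is retained.

**Proposition 1.** *Assume (O1).*

*(i) If the event (O4) has probability bounded away from zero, then (B) holds for all large $n$ with $N=n_1$ and $\tau=3\zeta_n/2$.*

*(ii) If $d=o(p)$, there is a sequence of laws with a single active feature, which has $\omega_j=1/6$, such that (O4) holds with probability tending to one, but BanditCR-SIS retains this feature with probability tending to zero.*

Part (ii) is an example of the known lack of uniformity in detecting dependence (Berrett et al., 2021). It shows that (O2) is insufficient when the law may change with $n$. The natural correction is (A) with $N=n_1$ and $\Delta=2\zeta_n$. By Lemma 1, this is, up to the factor two, what an active feature needs in order to clear the threshold in the first round. With this correction, part (i) shows that the setting of OLYM is contained in our case $N\asymp\sqrt n$, $\tau=3\Delta/4$.

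Our first theorem gives the accuracy of the score.

**Theorem 1.** *For every law of $(X,Y)$ and all $M,x\ge1$, with probability at least $1-e^{-x}$,*

$$
|T(m,M)-\omega(M)|\le\frac{\omega(M)}{20}+C\varepsilon,\qquad
\varepsilon=\begin{cases}4^{D}\sqrt{x/m},&m\le M,\\ (x+\sqrt{Mx})/m,&m\ge2M.\end{cases}
$$

The next two theorems are our main results.

**Theorem 2 (Sure screening).** *If $n\ge Cm^*(\log(p/\delta))$, then on every instance LagCR-SIS satisfies*

$$
\mathbb P\{\mathcal M\subseteq\widehat{\mathcal M}\}\ge1-\delta.
$$

*Its cost is always at most $C(p+d\log p)\,m^*(L)$. It uses at most $C(p+d\log p)\,m^*(L)\log n$ arithmetic operations and comparisons.*

**Theorem 3 (Optimality).** *There is an absolute constant $c>0$ with the following property. Let $\Delta\le c$, $\delta\le c$ and $d\le p/4$. Suppose that a procedure satisfies $\mathbb P\{\mathcal M\subseteq\widehat{\mathcal M}\}\ge1-\delta$ on every instance. Then its worst-case expected cost is at least $c\,p\,m^*(L)$, and*

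$$
n\ge c\,m^*\big(L+\log(p/d)\big).
$$

The two cost bounds match whenever $d\log p=O(p)$. This includes the customary choice $d=\lfloor n/\log n\rfloor$ with $p>n$. If $d\le\sqrt p$, the two sample size bounds match as well.

**Corollary 1.** *Let $p>n$, $d\le n/\log n$ and $\delta=1/n$. Let $\Delta\asymp n^{-\kappa}$ with $\kappa>0$, and $N\asymp n^\nu$ with $0\le\nu\le1$. Suppose that $\log p=O(n^\xi)$ with*

$$
0<\xi<\min\{1-\kappa,\ 2-2\kappa-\nu\}.
$$

*Then, for large $n$, LagCR-SIS retains $\mathcal M$ with probability at least $1-1/n$ at a cost of optimal order. In particular, the optimal cost per feature has the following orders.*

| Resolution | Range | $\tau=0$ | $\tau\asymp\Delta$ |
|---|---|---|---|
| $N\asymp\sqrt n$ | $\kappa<1/4,\ \xi<1-\kappa$ | $n^{(2+2\kappa)/5}(\log n)^{1/5}$ | $\sqrt n/\log n$ |
| $N\asymp n$ | $\kappa<1/2,\ \xi<1-2\kappa$ | $n^{(4+2\kappa)/5}(\log n)^{1/5}$ | $n/\log n$ |
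| $N\asymp1$ | $\kappa<1,\ \xi<1-\kappa$ | $n^\kappa\log n$ | $n^\kappa\log n$ |

The first row contains the setting of BanditCR-SIS. The cost is smaller by a factor of order at least $\log n$, and by a power of $n$ if $\tau/\Delta$ is polynomially small. The range of $\xi$ more than doubles. Taking $L\asymp n^{1/2-2\kappa}$ in Theorem 2 also recovers the order of the error exponent of OLYM at cost $O(\sqrt n\,p)$.

The second row concerns signals visible to Chatterjee's statistic on the full sample. They can be retained while reading a vanishing fraction of the matrix. The third row covers signals far below the $n^{-1/2}$ noise level of that statistic.

## 5 Conclusion

We have determined the minimax cost of screening by Chatterjee's correlation, jointly in the signal strength, resolution, background dependence, sparsity and confidence. A rank method attains it without moment, smoothness or independence assumptions on the features.

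The results are theoretical: we have not optimized the constants or run numerical studies. The method takes $N,\Delta,\tau$ and $s$ as inputs, and the price of adapting to them remains open. Our bound on arithmetic operations exceeds the optimal cost by a factor $\log n$.

## Supplementary Material

A deviation bound that holds with probability $1-Ce^{-x}$ for all $x\ge1$ is restated below with probability $1-e^{-x}$ by enlarging its constant.

### S.1 Lagged Sums and Proof of Lemma 1

Let $\mu'$ be a probability measure on $\mathbb R$. Let $(U_i,Z_i)$, $i\ge1$, be i.i.d., where $U_i$ is uniform, $Z_i\in L^2(\mu')$, $\|Z_i\|\le1$ and $\mathbb E\{Z_i(t)\mid U_i=u\}=g_t(u)$. Let $S_r(k)$ be the lag-$r$ sum of the first $k$ pairs, sorted by $U$. Put

$$
\Sigma(d\theta)=\frac{d\theta}{2\pi}\int|\widehat g_t(\theta)|^2d\mu'(t),\qquad z=z(\theta)=\frac m{m-i\theta}.
$$

**Lemma 2.** *If $K$ is an independent Poisson variable with mean $m$, then*

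$$
\mathbb ES_r(K)=m\int\operatorname{Re}(z^r)\,d\Sigma.\tag{6}
$$

*For any finite real sequence $(c_r)$ and $x\ge1$, with probability at least $1-e^{-x}$,*

$$
\Big|\frac1m\sum_rc_rS_r(m)-\int\operatorname{Re}\sum_rc_rz^r\,d\Sigma\Big|\le C\sqrt{\frac xm}\sum_rr|c_r|.\tag{7}
$$

*Proof.* Extend $g_t$ by zero outside $[0,1]$. Points at $u$ and $u+v$ are at lag $r$ exactly when $r-1$ points lie between them. The Mecke formula for the Poisson process therefore gives

$$
\mathbb ES_r(K)=m\int_0^\infty\frac{m^rv^{r-1}e^{-mv}}{(r-1)!}\iint g_t(u)g_t(u+v)\,du\,d\mu'(t)\,dv.
$$

By Plancherel's identity, the inner double integral is $\int\cos(\theta v)\,d\Sigma$. The gamma density in front has characteristic function $z^r$. This proves (6).

Inserting a point destroys at most $r$ pairs at lag $r$ and creates at most $r+1$. It thus changes $S_r$ by at most $3r$. Hence $|\mathbb ES_r(m)-\mathbb ES_r(K)|\le3r\sqrt m$. Also, replacing one observation changes $\sum_rc_rS_r(m)$ by at most $6\sum_rr|c_r|$. McDiarmid's inequality gives (7). ∎

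*Proof of Lemma 1.* Part (i) follows from $\omega=\iint g_t(u)^2du\,d\mu(t)$, Plancherel's identity, monotone convergence, and the inequalities $(M/N)^2f_N\le f_M\le f_N\le1$.

For (ii), take $\mu'=\mu$ and $Z_i(t)=\mathbb I\{y_i\ge t\}-G(t)$. Then

$$
\|Z_i-Z_k\|^2=|F(y_i)-F(y_k)|,\qquad\mathbb E\|Z_1\|^2=\int G(1-G)\,d\mu.
$$

By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, with probability at least $1-e^{-x}$,

$$
\widehat\omega^N=\mathbb E\|Z_1\|^2-\frac1{2N}\sum_{i<N}\|Z_{(i+1)}-Z_{(i)}\|^2+O\big(\sqrt{x/N}\big)=\frac{S_1(N)}N+O\big(\sqrt{x/N}\big).
$$

Now apply (7) with $m=N$, for which $\operatorname{Re}z=f_N$. ∎

### S.2 Proof of Theorem 1

Condition on $y_{2m+1},\dots,y_{3m}$, and let $\mu'$ be their empirical law. The variables of Section 3.1 then fit the setting of S.1. Put

$$
\widetilde\omega=\int f_M\,d\Sigma=\int\Omega_t(M)\,d\mu'(t).
$$

Unconditionally, $\widetilde\omega$ is an average of $m$ i.i.d. variables in $[0,1]$ with mean $\omega(M)$. By Bernstein's inequality, with probability at least $1-e^{-x}$,

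$$
|\widetilde\omega-\omega(M)|\le\omega(M)/100+C\min\{1,x/m\}.
$$

It therefore suffices to prove that $|T-\widetilde\omega|\le0.03\,\widetilde\omega+C\varepsilon$ with conditional probability at least $1-e^{-x}$.

**Case $m\le M$.** Put $\rho=(1-q)/(1+q)$ and $w=1-2z$, so that $|w|=1$. Then

$$
\frac M{M-i\theta}=\frac1{1+q}\cdot\frac{1-w}{1-\rho w}=\frac{2q}{(1+q)^2}\sum_{k\ge1}\rho^{k-1}(1-w^k).
$$

The real part of the left side is $f_M$, and (3) consists of the first $D$ terms on the right. For $kq\ge1$,

$$
0\le\operatorname{Re}(1-w^k)=\tfrac12|1-w^k|^2\le2\min\{1,k^2m^2/\theta^2\}\le4k^2q^2f_M.
$$

We have $\rho\le e^{-2q}$, $qD\ge5$, and $k+1\le(1+q)k$ for $k\ge D$. So the real part of the omitted terms is nonnegative and at most

$$
8qf_M\sum_{k\ge D}(qk)^2e^{-2qk}\le8f_M\int_4^\infty y^2e^{-2y}dy=82e^{-8}f_M<0.03f_M.
$$

Finally, $\sum_rr|c_r|\le D3^D\le C4^D$, and (7) completes this case.

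**Case $m\ge2M$.** Now put $\rho=1-1/q\ge1/2$. For a sorted sample of size $k$, define

$$
\Phi_k=\sum_{i,j\le k}\rho^{|i-j|}\langle Z_{(i)},Z_{(j)}\rangle=(1-\rho^2)\sum_{i\ge1}\Big\|\sum_{j\le\min(i,k)}\rho^{i-j}Z_{(j)}\Big\|^2.\tag{8}
$$

Let $Z_i^-=\sum_{j<i}\rho^{i-1-j}Z_{(j)}$ and $Z_i^+=\sum_{j>i}\rho^{j-i-1}Z_{(j)}$. Both have norm at most $q$. By (8) and its mirror image, $\sum_{i\le k+1}\|Z_i^-\|^2$ and $\sum_{i\le k}\|Z_i^+\|^2$ are at most $q\Phi_k$. Since $Z_{(i)}=Z_{i+1}^--\rho Z_i^-$, we also have $\sum_i\|Z_{(i)}\|^2\le4q\Phi_k$.

Deleting the $i$th point decreases $\Phi_k$ by

$$
\|Z_{(i)}\|^2+2\rho\langle Z_{(i)},Z_i^-+Z_i^+\rangle-2\rho q^{-1}\langle Z_i^-,Z_i^+\rangle.
$$

In absolute value this is at most $\|Z_{(i)}\|+3\|Z_i^-\|+3\|Z_i^+\|$. Put $\Psi_k=\Phi_k/(64q)$, and let $\Psi_k^{(i)}$ be its value after observation $i$ is deleted. The preceding bounds give

$$
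|\Psi_k-\Psi_k^{(i)}|\le1,\qquad\sum_i(\Psi_k-\Psi_k^{(i)})^2\le\Psi_k.\tag{9}
$$

We apply the entropy method for self-bounding functions. Let $\Psi$ be a bounded function of independent variables, and let $\Psi^{(i)}$ not depend on the $i$th variable. Theorem 6.6 of Boucheron et al. (2013) states that, for all real $\lambda$,

$$
\lambda\mathbb E[\Psi e^{\lambda\Psi}]-\mathbb E[e^{\lambda\Psi}]\log\mathbb E[e^{\lambda\Psi}]\le\sum_i\mathbb E\big[e^{\lambda\Psi}\phi(-\lambda(\Psi-\Psi^{(i)}))\big],
$$

where $\phi(u)=e^u-u-1$. Write $\psi(\lambda)=\log\mathbb Ee^{\lambda\Psi_m}$ and $e_k=\mathbb E\Psi_k$. As $\phi(u)\le u^2$ for $|u|\le1$, (9) yields $(\psi/\lambda)'\le\psi'$ for $0<|\lambda|<1$. Integrating from zero in either direction gives $\psi(\lambda)\le\lambda e_m/(1-\lambda)$. Hence $\psi(\lambda)-\lambda e_m\le2\lambda^2e_m$ for $|\lambda|\le1/2$. With probability at least $1-e^{-x}$, therefore,

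$$
|\Psi_m-e_m|\le C(\sqrt{xe_m}+x).\tag{10}
$$

Next we compare $e_m$ with its Poisson average $\bar e=\mathbb Ee_K$. By (9), symmetry and Cauchy–Schwarz, $|e_k-e_{k-1}|\le\sqrt{e_k/k}$. Thus

$$
|\sqrt{e_k}-\sqrt{e_{k-1}}|\le k^{-1/2}\le2(\sqrt k-\sqrt{k-1}).
$$

Since $\mathbb E(\sqrt K-\sqrt m)^2\le1$, Minkowski's inequality gives $|\sqrt{\bar e}-\sqrt{e_m}|\le2$. So (10) also holds with $\bar e$ in place of $e_m$.

The weights (2) satisfy $\sum_rc_rz^r=M/(M-i\theta)$. By (6), $64\bar e=M\,\mathbb E\|Z_1\|^2+2\rho m\widetilde\omega$. Consequently

$$
T-\widetilde\omega=\frac{32}{m\rho}(\Psi_m-\bar e)-\frac1{2m\rho q}\sum_{i\le m}\big(\|Z_i\|^2-\mathbb E\|Z_1\|^2\big).
$$

By (10) and Hoeffding's inequality, with probability at least $1-e^{-x}$ this has absolute value at most $C(\sqrt{\widetilde\omega x/m}+\varepsilon)$. That is at most $0.03\,\widetilde\omega+C\varepsilon$ after enlarging $C$. ∎

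### S.3 Proofs of Proposition 1, Theorem 2 and Corollary 1

*Proof of Proposition 1.* BanditCR-SIS has at most $p$ rounds. Apply Lemma 1(ii) with $x=3\log p$. With probability at least $1-1/p$, for all $j$ and $l$,

$$
|\widehat\omega_j^{n_l}-\omega_j(n_l)|\le C\sqrt{\log(p)/n_1}=o(\zeta_n).\tag{11}
$$

On this event, Lemma 1(i) shows that every feature with $\omega_j(n_1)>3\zeta_n/2$ exceeds the threshold in every round. If (O4) also holds, all such features survive, so there are at most $d$ of them. The two events intersect for large $n$, which proves (i).

For (ii), let $Y$ be uniform on $[0,1]$. Let the active feature be $I+Y$, where $I$ is independent and uniform on $\{1,\dots,n^3\}$. Let the other features be independent uniform noise. As $Y$ is a function of the active feature, that feature has $\omega_j=1/6$.

With probability at least $1-1/n$, the sampled values of $I$ are distinct. The ranks of the active column then equal those of $I+Y'$, where $Y'$ is an independent copy of $Y$. After this replacement, all columns have independent uniform rankings, independent of the responses. By (11), no statistic then reaches $\zeta_n$ with probability tending to one, in which case (O4) holds. Some column is retained with probability at most $d/p$. Place the active feature in that column. It is then retained with probability at most $d/p+1/n$. ∎

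We record some properties of (1). Write $m^*=m'+m''$ for its two terms, in the order displayed. We have $\sqrt{Nx}/\Delta=N(a/N)^{5/2}$, $b\le N$ and $a\le m''\le a+b$. Also, $a\le N$ implies $x\le N$. Therefore

$$
m^*\le3m'\quad\text{if }a>N,\qquad\qquad m^*\le3m''\quad\text{if }a\le N.\tag{12}
$$

The term $m''$ is nondecreasing in $a$ and in $b$. By concavity, $\log(e+y/v)\ge v^{-1}\log(e+y)$ for $v\ge1$. Hence

$$
m^*(x)\le m^*(ux)\le u\,m^*(x)\qquad(u\ge1).\tag{13}
$$

*Proof of Theorem 2.*

**One round.** Fix $x\ge1$ and put $\gamma=(M/N)^2\Delta$. Both (4) and (5) give $M\le N$ and $\tau\le3\gamma/4$. Call a feature *weak* if $\omega_j(N)\le\tau$. By Lemma 1(i), active features have $\omega_j(M)\ge\gamma$, and weak features have $\omega_j(M)\le3\gamma/4$.

Under (4), we have $J\ge2$, $m\le M$, $D\le5J+1$ and $M\gamma^2=xA^{5J}$. Thus

$$
(\varepsilon/\gamma)^2\le16J(16/A)^{5J}.
$$

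Under (5), we have $m\ge2A^5N(a/N)^{5/2}\ge2M$ and $\varepsilon/\gamma\le A^{-5}$. Choose $A$ so large that the term $C\varepsilon$ in Theorem 1 is at most $\gamma/20$ in both cases.

Call a score *high* if it is at least $0.85\gamma$. By Theorem 1, an active feature fails to score high with probability at most $e^{-x}$. A weak feature scores high with probability at most $e^{-x}$.

Both rules give $m\le Cm^*(x)$. For (4), this uses $(M/a)^2\ge e+b/a$. Since every $x_l\le C\log(p/\delta)$, the assumed sample size supplies the $3m_l$ rows needed in each round.

**All rounds.** Define the scores of all $p$ features in every round, whether or not they are computed. By (B), round $l$ keeps all surviving active features provided that they all score high and at most $p_l-d$ weak features do.

For $l<k$, we have $p_l-d\ge p2^{-l-1}$. By a union bound and Markov's inequality, this requirement fails with probability at most $(s+2^{l+1})e^{-x_l}$. For $l=k$, a union bound gives $pe^{-x_k}=\delta/2$. The total failure probability is at most

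$$
\delta\sum_{l\ge1}(1+2^{l+1})e^{-3l}+\delta/2<\delta.
$$

**Cost.** Since $p_{k-1}\le4d$, (13) gives

$$
\sum_{l\le k}p_{l-1}m_l\le Cm^*(L)\Big\{p\sum_{l\ge1}2^{-l}(1+3l)+d\log p\Big\}\le C(p+d\log p)\,m^*(L).
$$

It remains to compute each score in $O(m\log m)$ operations. Let $\widehat F$ be the distribution function of $\mu'$. Each inner product is a signed sum of four terms of the form $\min\{\widehat F(y),\widehat F(y')\}$, so it takes constant time after sorting. Under (4), there are $D=O(\log m)$ lags. Under (5), we need four sums of the form $\sum_{i<j}\rho^{j-i}\min(u_i,v_j)$. Scan $j$ upward, keeping partial sums of $\rho^{-i}$ and $\rho^{-i}u_i$ in a balanced tree ordered by $u_i$. Each step takes $O(\log m)$ operations. ∎

*Proof of Corollary 1.* At $x=\log(p/\delta)=O(n^\xi)$, the assumptions give $m'=o(n)$, $b=O(n)$, and $a=O(n^{1-\eta})$ for some $\eta>0$. Hence $m''=O(n/\log n)$, and Theorem 2 applies. We also have $d\log p\le p$ and $L\asymp\log n$. Theorem 3 gives optimality, and the table follows from (1) and (12). ∎

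### S.4 Proof of Theorem 3

A *profile* is a step function $h:[0,1]\to[-1,1]$ with integral zero. It defines a law in which $U$ is uniform, $Y\in\{-1,1\}$ and $\mathbb E(Y\mid U)=h(U)$. Given $Y$, the density of $U$ is $1+Yh$. For this law,

$$
\omega_h=\frac18\int h^2,\qquad\omega_h(N)=\frac1{16\pi}\int f_N|\widehat h|^2.
$$

A *wave of height* $\beta$ is an interval on whose two halves $h$ equals $\beta$ and $-\beta$, in either orientation. Suppose that $h$ has disjoint waves of height $\beta$, each of length at least $1/(2N)$, with total length $v$. Then

$$
\omega_h(N)\ge c_1v\beta^2\tag{14}
$$

for an absolute constant $c_1>0$. To see this, let $\varphi$ be one period of a sine on each of these waves, with the sign of $h$, and zero elsewhere. Cauchy–Schwarz in the Fourier domain gives

$$
(2v\beta/\pi)^2=\Big(\int h\varphi\Big)^2\le8\omega_h(N)\int\big(\varphi^2+N^{-2}\varphi'^2\big)\le4(1+16\pi^2)\,v\,\omega_h(N).
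$$

**Lemma 3.** *There is an absolute $c_0>0$ such that the following holds for $\Delta\le c_0$, $x\ge10$ and integers $0\le k\le c_0m^*(x)$. There are priors $\Pi_0,\Pi_1$ on profiles with $\omega_h\le\tau$ under $\Pi_0$ and $\omega_h(N)\ge2\Delta$ under $\Pi_1$, with this property. Let $Q_i$ be the law of the joint ordering of $k$ draws from the density $1+h$ and $k$ draws from $1-h$, where $h\sim\Pi_i$. Then, for every function $\phi$ with values in $[0,1]$ and for $i=0,1$,*

$$
\mathbb E_{Q_i}\phi\ge1/4\quad\Longrightarrow\quad\mathbb E_{Q_{1-i}}\phi>e^{-x}.
$$

*Proof.* Put $B=\lceil\epsilon m^*(x)\rceil$, where $\epsilon$ is a small absolute constant. We choose $c_0$ after $\epsilon$. Since $m^*(x)\ge x/\Delta$, we can ensure that $B\le2\epsilon m^*(x)$, that $k\le B/16$, and that $B/x$ exceeds any given constant.

**Step 1: reduction to words.** Given a profile $h$ and a number $\Lambda$, draw a Poisson number of observations with mean $\Lambda$. Their responses, listed in increasing order of $U$, form a *word*. Under each hypothesis $i\in\{0,1\}$ we shall construct a random pair $(h,\Lambda)$ and an event $\mathcal G$, determined before the observations are drawn, with three properties:

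- $\mathbb P(\mathcal G^c)\le3e^{-cB}$.
- On $\mathcal G$, we have $\Lambda\ge B/4$, and $h$ has the property required under $\Pi_i$.
- The laws $P_0,P_1$ of the word satisfy

$$
1+\chi^2(P_i\,\|\,P_{1-i})\le e^{x/2}\qquad(i=0,1).\tag{15}
$$

This suffices. Let $\Pi_i$ be the law of $h$ given $\mathcal G$. From the word, select $k$ letters of each sign at random, in random order, and record their ordering. Return a fixed ordering if there are too few letters. On $\mathcal G$, each sign has a Poisson count with mean at least $B/8\ge2k$. The resulting law $\widetilde Q_i$ is therefore within total variation distance $Ce^{-cB}\le e^{-x}$ of $Q_i$.

If $\mathbb E_{Q_i}\phi\ge1/4$, then $\mathbb E_{\widetilde Q_i}\phi\ge1/8$. Cauchy–Schwarz and (15) then give

$$
\mathbb E_{Q_{1-i}}\phi\ge e^{-x/2}/64-e^{-x}>e^{-x}.
$$

**Step 2: the case $a>N$.** Take $\Lambda=B$, and let $\mathcal G$ be the whole space. Under hypothesis 0, take $h=0$. Under hypothesis 1, divide $[0,1]$ into $\lceil N\rceil$ equal waves of height $\beta$ with independent uniform orientations, where $\beta^2=2\Delta/c_1\le1/2$. By (14), $\omega_h(N)\ge2\Delta$.

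In one wave, let $k_+$ and $k_-$ count the responses that agree and disagree with a reference orientation. Under hypothesis 0 they are independent Poisson variables with mean $B/(2\lceil N\rceil)$. The likelihood ratio for this wave is

$$
\mathcal L=\tfrac12\sum_\pm(1\pm\beta)^{k_+}(1\mp\beta)^{k_-}\ge\varsigma^{-k_+-k_-},\qquad\varsigma=(1-\beta^2)^{-1/2}\le1+\beta^2.
$$

Put $u=B\beta^2/\lceil N\rceil$. By the Poisson generating function, both $\chi^2$ divergences for this wave are at most

$$
\mathbb E_0[(\mathcal L-1)^2\varsigma^{k_++k_-}]=e^{(\varsigma-1)B/\lceil N\rceil}\{\cosh(\varsigma u)-1\}\le e^u\{\cosh(2u)-1\}.
$$

The waves are independent. By data processing, the logarithm of the left side of (15) is at most

$$
CN\min(u,u^2)\le C\min(B\Delta,\,B^2\Delta^2/N)\le C\epsilon x,
$$

where the last step uses (12). This proves (15) for small $\epsilon$.

In the remaining steps $a\le N$, so $B\le6\epsilon m''$ by (12). We shall make short, high waves look like longer, lower waves of the same area.

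**Step 3: a word law that is even and analytic in the wave length.** Regard a law on words as a series $\sum_\sigma v_\sigma\sigma$ in two noncommuting letters $e_+,e_-$. Multiplication of series corresponds to concatenation of independent words. We work in the complex Banach algebra with norm $\sum_\sigma2^{|\sigma|}|v_\sigma|$. Put

$$
\mathsf u=(e_++e_-)/2-1,\qquad\mathsf v=(e_+-e_-)/2,
$$

which have norms 3 and 2.

Consider a unit-rate Poisson process on an interval of length $\ell$, with responses of constant mean $h$. Its word has law $\exp\{\ell(\mathsf u+h\mathsf v)\}$. So a wave of length $\ell$ and height $2|\alpha|/\ell\le1$, oriented by the sign of $\alpha$, has word law

$$
W(\ell,\alpha)=e^{\ell\mathsf u/2+\alpha\mathsf v}\,e^{\ell\mathsf u/2-\alpha\mathsf v}.
$$

This function is entire, and it satisfies $W(0,\alpha)=1$ and $W(-\ell,\alpha)=W(\ell,\alpha)^{-1}$. On the polydisc $|\ell|,|\alpha|\le1/20$, we have $\|W-1\|\le e^{7/20}-1<1/2$. Therefore

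$$
\Gamma(\ell,\alpha)=2\ell^{-1}(W-1)(W+1)^{-1}
$$

is holomorphic near this polydisc and even in $\ell$. Fix an absolute $t_0\in(0,1/40]$ with $t_0\|\Gamma\|\le1/2$ on the polydisc. Then $V=(1-t_0\Gamma)^{-1}$ is holomorphic, even in $\ell$, and of norm at most 2 there.

The function $V$ is itself a word law. For real $0<\ell\le t_0$ and $2|\alpha|\le\ell$, put $\rho=(2t_0-\ell)/(2t_0+\ell)$. Rearranging the definition gives

$$
V=\frac{1+W}2\,(1-\rho)\sum_{r\ge0}\rho^rW^r=\mathbb E\,W^{H_\ell}.
$$

The series converges in the unweighted $\ell^1$ norm because $W$ is a probability law. Here $H_\ell$ is the sum of a Bernoulli$(1/2)$ variable and an independent geometric variable with masses $(1-\rho)\rho^r$, $r\ge0$. Thus $V$ is the word law of $H_\ell$ consecutive identical waves.

The total length $\ell H_\ell$ has mean $t_0$. Since $\rho\le e^{-\ell/t_0}$, it satisfies $\mathbb P\{\ell H_\ell>t_0(1+y)\}\le e^{-y}$ for $y\ge0$.

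Finally, set

$$
\Xi(\ell,\alpha)=\tfrac12\{V(\ell,\alpha)+V(\ell,-\alpha)\}-V(\ell,0).
$$

This function is even in each variable, has norm at most 4, and vanishes at $\alpha=0$. The Schwarz lemma and Cauchy's estimates give

$$
\Xi(\ell,\alpha)=\sum_{r\ge0}\Xi_r(\alpha)\ell^{2r},\qquad\|\Xi_r(\alpha)\|\,t_0^{2r}\le C|\alpha|^24^{-r}.\tag{16}
$$

**Step 4: moment matching.** Put $\ell_0=B/N$. We choose an integer $D$, a finite set of nodes $\ell\in[\ell_0,t_0]$, and signed weights $w_\ell$.

If $b\le a$, take $D=0$ and the single node $\ell_0\le12\epsilon\le t_0$, with weight 1.

If $b>a$, take $D=\lceil2\log(e+b/a)\rceil$. Then $BD\le36\epsilon b$, so $\ell_0\le t_0/(4D)$ for small $\epsilon$. Use the $D+2$ nodes

$$
\ell_0,\quad\frac{t_0}{2D},\quad\frac{t_0}D,\quad\frac{2t_0}D,\quad\dots,\quad t_0.
$$

Measuring nodes in units of $t_0/D$, start from the divided-difference weights $\prod_{\ell'\ne\ell}(\ell^2-\ell'^2)^{-1}$. They annihilate all polynomials in $\ell^2$ of degree at most $D$. The weight of $\ell_0$ has absolute value at least $4/D!^2$. The weight of the integer node $i$ has absolute value at most

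$$
\frac{2i^2}{(D+i)!\,(D-i)!\,(i^2-1/4)(i^2-1/16)}\le\frac3{i^2D!^2},
$$

and these bounds sum to less than $5/D!^2$. All weights sum to zero, so the absolute weight of the node $1/2$ is at most the sum of the other absolute weights.

In both cases we may therefore normalize so that $\sum_\ell|w_\ell|=1$ and $w_{\ell_0}\ge1/5$. By (16) and the choice of $D$,

$$
\Big\|\sum_\ell w_\ell\,\Xi(\ell,\alpha)\Big\|\le C|\alpha|^24^{-D},\qquad(B/a)^516^{-D}\le(12\epsilon)^5.\tag{17}
$$

**Step 5: the two hypotheses.** Put $\beta^2=40\Delta/(c_1t_0)\le1$ and $\alpha=\beta\ell_0/2$. Concatenate $B$ independent blocks, each generated as follows.

- With probability $1/2$, the block has standard exponential length and $h=0$ on it.
- Otherwise, draw a node $\ell$ with probability $|w_\ell|$, and give the block length $\ell H_\ell$. The block is *filled* if $w_\ell>0$ under hypothesis 1, or if $w_\ell<0$ under hypothesis 0. A filled block consists of $H_\ell$ waves of length $\ell$ and height $2\alpha/\ell$, with a common uniform orientation. On an unfilled block, $h=0$.

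Let $\Lambda$ be the total length, and rescale the interval to $[0,1]$. (If $\Lambda=0$, take $h=0$.) Let $\mathcal G$ be the event that $B/4\le\Lambda\le B$ and that the blocks with node $\ell_0$ have total length at least $t_0B/20$ before rescaling. The two totals have means $(1+t_0)B/2$ and at least $t_0B/10$. Block lengths have uniformly exponential tails, so Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le3e^{-cB}$.

Under hypothesis 1 and on $\mathcal G$, the rescaled waves with node $\ell_0$ have height $\beta$, length at least $1/N$, and total length at least $t_0/20$. By (14), $\omega_h(N)\ge2\Delta$.

Under hypothesis 0, we have $h=0$ if $D=0$. If $D>0$, every filled block has $\ell\ge t_0/(2D)$, so

$$
|h|\le\frac{2\beta BD}{t_0N}\le\frac{72\epsilon\beta}{t_0}\sqrt{\frac\tau\Delta}\le C\epsilon\sqrt\tau.
$$

Hence $\omega_h\le\tau$ for small $\epsilon$.

Let $P_0',P_1'$ be the word laws of one block. Their difference is $P_1'-P_0'=\frac12\sum_\ell w_\ell\,\Xi(\ell,\alpha)$. The exponential blocks ensure that $P_i'(\sigma)\ge4^{-|\sigma|-1}$ for every word $\sigma$. Therefore

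$$
\chi^2(P_i'\,\|\,P_{1-i}')\le4\|P_1'-P_0'\|^2\le C\alpha^416^{-D}.
$$

The full word is a function of the $B$ independent block words. By (17), the logarithm of the left side of (15) is at most

$$
CB\alpha^416^{-D}\le C\,\frac{B^5\Delta^2}{N^4}\,16^{-D}=Cx(B/a)^516^{-D}\le C\epsilon^5x.
$$

This proves (15) for small $\epsilon$. ∎

*Proof of Theorem 3.* Given profiles $h_1,\dots,h_p$, let $Y$ be a uniform sign. Given $Y$, let the features $U_j$ be independent with densities $1+Yh_j$. Call this model *admissible* for $\mathcal M$ if $|\mathcal M|\le s$, $\omega_{h_j}(N)\ge2\Delta$ for $j\in\mathcal M$, and $\omega_{h_j}\le\tau$ for all other $j$. Let $\mathcal C$ be the worst-case expected cost of the given procedure. We may assume that it never reads an entry twice.

**Reduction to ranks.** We construct a procedure that uses only the responses and the ordering of the entries read within each column. On every admissible model, it will have error probability at most $2\delta$ and expected cost at most $\mathcal C+1$. The argument adapts that of Diakonikolas et al. (2015).

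Consider inputs with responses $\pm1$ and positive integer entries. Describe the procedure by the conditional law of its next action, a read or an output, given its history. At histories of probability zero, let it stop. A history is determined by the set of values seen and by a *pattern*, which records the responses, the positions read, and the order relations among the values. There are finitely many patterns and actions.

Fix $\eta>0$, and partition the laws on actions into finitely many cells of total variation diameter at most $\eta$. Colour each set of $r\le np$ integers by the cells it produces for all patterns with $r$ distinct values. Ramsey's theorem states that any finite colouring of the $r$-subsets of an infinite set is constant on the $r$-subsets of some infinite subset. Applying it for each $r$ in turn gives integers $v_1<v_2<\cdots$ on which the law of the next action is within $\eta$ of a law depending only on the pattern. These laws define the new procedure, which regards each entry of column $j$ as smaller than each entry of column $j+1$.

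For an admissible model and an integer $I$, put $X_j=v_{(j-1)I+\lceil IU_j\rceil}$. The profile of $X_j$ is $h_j$ averaged over $I$ equal cells. Averaging does not increase $\omega$, and it converges in $L^2$ as $I\to\infty$. So (A) and (B) hold for large $I$. On these data, the two procedures can be coupled to agree except with probability $(np+1)\eta$. As $I\to\infty$, the probability of a tie tends to zero. The new procedure does not depend on $I$ or on the profiles, so it has the stated properties once $\eta$ is small enough.

**The cost.** Put $x=\log(s/(2\delta))\ge10$ and $k=\lfloor c_0m^*(x)\rfloor$, and take the priors of Lemma 3. Choose a uniform set $\mathcal S$ of $s-1$ features and a uniform index $j_*\notin\mathcal S$. In experiment $i\in\{0,1\}$, draw the profiles independently: from $\Pi_1$ on $\mathcal S$, from $\Pi_i$ at $j_*$, and from $\Pi_0$ elsewhere. Run the rank procedure, and let

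$$
\mathcal E=\{\mathcal S\subseteq\widehat{\mathcal M},\ \ j_*\notin\widehat{\mathcal M},\ \text{ at most }k\text{ entries of column }j_*\text{ are read}\}.
$$

Suppose that $\mathcal C+1\le(k+1)p/4$. In experiment 0, given $\mathcal S$, the index $j_*$ is independent of the data and uniform on at least $3p/4$ features. Since $d\le p/4$, Markov's inequality gives

$$
\mathbb P_0(\mathcal E)\ge1-2\delta-\tfrac13-\tfrac13\ge\tfrac14.
$$

In experiment 1, given the active set $\mathcal S\cup\{j_*\}$, the index $j_*$ is uniform on that set and independent of the data. On $\mathcal E$ it is the only active feature missed. Hence

$$
\mathbb P_1(\mathcal E)\le2\delta/s=e^{-x}.
$$

The indicator of $\mathcal E$ can be simulated from the ordering in Lemma 3. Generate everything except column $j_*$. When the procedure reads that column in a row with response $\pm1$, give it the next unused draw from $1\pm h_{j_*}$. Stop and return zero if it asks for more than $k$ entries of that column. Thus $\mathbb P_i(\mathcal E)=\mathbb E_{Q_i}\phi$ for a single function $\phi$, which contradicts Lemma 3.

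It follows that $\mathcal C+1>c_0\,p\,m^*(x)/4$. By (13), $m^*(x)\ge m^*(L)/2$. Since $m^*(L)\ge1/\Delta$, the additive 1 is absorbed when $\Delta$ is small enough. This proves $\mathcal C\ge c\,p\,m^*(L)$.

**The sample size.** As $\mathcal C\le np$, we have $n\ge c\,m^*(L)$. By (13), this suffices if $\log(p/d)<10$.

Otherwise put $x=\log(p/d)$, and suppose that $n\le c_0m^*(x)$. Repeat the two experiments with this $x$, with $k=n$ and with $\mathcal S=\varnothing$. The event $\{j_*\in\widehat{\mathcal M}\}$ has probability at least $1-2\delta$ in experiment 1, and at most $d/p=e^{-x}$ in experiment 0. This again contradicts Lemma 3. Hence $n>c_0m^*(\log(p/d))$. Combining the two bounds on $n$ by (13) completes the proof. ∎
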